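# Between the Slow and the Fast Rate: Optimal Transport Filtering with Arbitrary Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport filters carry out the Bayesian update with a conditional Brenier map learned from $N$ samples. The squared estimation error is known to be of order $N^{-1/2}$ in general, and nearly $N^{-2/(2+\gamma)}$ if the filtering distributions satisfy Poincaré inequalities, where $\gamma$ is the entropy exponent of the model class. We ask what rate the dynamics alone can guarantee. For a signal $U_t=a(U_{t-1})+V_t$ with Gaussian noise and $|a(u)|\le L|u|+b$, $L<1$, we show that the minimax exponent over all observation models is $\min\{2/(2+\gamma),\,1/(2L^2)\}$. The usual semidual estimator attains it uniformly in time. We also show that the Poincaré constants of the forecasts have bounded mean for every observation model when $L<1/\sqrt2$, and we find their worst-case tail index.

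**Key words.** Nonlinear filtering, optimal transport, Poincaré inequality, minimax rates.

**MSC codes.** 60G35, 49Q22, 62C20.

## 1. Introduction

This paper determines how fast the Bayesian update of a nonlinear filter can be learned by optimal transport (OT) when the dynamics are dissipative and the measurements are arbitrary. The answer is an explicit exponent that covers the whole range between the known slow and fast rates.

We consider the model
$$
U_t=a(U_{t-1})+V_t,\qquad Y_t\sim h_t(\cdot\mid U_t),\qquad U_0\sim\pi^0, \tag{1.1}
$$
where the $V_t$ are independent standard Gaussian vectors in $\mathbb R^n$. We call the Markov kernel $h_t$ a *sensor*. With $\mathscr Y_t=(Y_1,\dots,Y_t)$, the forecast and the posterior are
$$
\eta^t=\mathbb P(U_t\in\cdot\mid\mathscr Y_{t-1}),\qquad \pi^t=\mathbb P(U_t\in\cdot\mid\mathscr Y_t).
$$
The OT filter (OTF) of [2] learns the Brenier map from $\eta^t$ to $\pi^t$, as a function of the state and the new observation, from $N$ simulated samples.

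Al-Jarrah, Hosseini, Jin, Martino and Taghvaei [1] bound the squared error of this map by an approximation bias plus a statistical term. That term has the slow rate $N^{-1/2}$ in general. Up to logarithms, it has the fast rate $N^{-2/(2+\gamma)}$ under further hypotheses. These include Poincaré inequalities for the forecast, for all posteriors, and for the law of the observation.

Such inequalities concern random measures produced by repeated conditioning, and one ambiguous measurement can split a forecast into distant modes. The dynamics, in contrast, are given explicitly. This leads to our question: *what do the dynamics alone guarantee, whatever is measured?*

### 1.1. Summary of contributions

Suppose that $|a(u)|\le L|u|+b$ with $L<1$.

(i) ***The exact rate.*** The statistical term is $O(N^{-\theta})$, uniformly over time and over sensors, for every $\theta$ below
$$
\theta_*=\min\Big\{\frac{2}{2+\gamma},\ \frac1{2L^2}\Big\} \tag{1.2}
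$$
(Theorem 3.2). No estimator achieves a larger exponent (Theorem 3.3). Thus the slow rate can be improved for every $L<1$. The fast exponent is guaranteed exactly when $L^2\le\frac12+\frac\gamma4$.

(ii) ***The recursive algorithm.*** The same rate holds at all times when each map is trained on the algorithm's own forecast, after a projection step (Theorem 3.6). Here the error is averaged over self-generated observations, as in the approximate mean filtering error of [1].

(iii) ***Poincaré constants of the filter.*** For $L<1/\sqrt2$, the Poincaré constant of $\eta^t$ has bounded moments of all orders below $(1-L^2)/L^2$, for every sensor (Theorem 2.3). This order is optimal for the quadratic sensor used as a benchmark in [1]. For $L>1/\sqrt2$, a one-bit measurement can make the constant infinite (Proposition 2.4).

### 1.2. Literature survey

The analysis of semidual estimators goes back to [11]; see [8, 10] for general classes and [1] for conditional maps. Their fast rates rest on Poincaré inequalities. Ding, Li and Xue [9] develop weaker inequalities for a fixed source measure, and Letrouit and Manole [14] relate Poincaré inequalities to the stability of potentials. In filtering, time-uniform Poincaré bounds are available under log-concavity [17], [1, §3.3]. Interacting transport filters are studied in [13].

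The forecasts in (1.1) are Gaussian mixtures. Poincaré inequalities for mixtures appear in [3, 6, 7, 21], and we use the variance decomposition employed in [3, 7]. For a mixing measure of radius $r$, the bounds in [3, 7] grow like $e^{4r^2}$. We need the correct exponent $r^2/2$, in a form that can be averaged over a random mixing measure.

The closest precedent for (1.2) is due to Block, Jia, Polyanskiy and Rakhlin [4]. They show that Gaussian-smoothed empirical measures can lose the parametric Wasserstein rate once the sub-Gaussian scale of a fixed mixing measure exceeds the noise level. Our value $1/\sqrt2$ corresponds to their threshold, and Proposition 2.4(2) adapts their lacunary construction. Our exponent differs from theirs because the mixing measure is random and rare observation histories dominate the risk.

Inequalities of the form (2.2) below originate in [15, 19]. We use them in the way that margin conditions are used in classification [16]. The perturbation of mode weights in our lower bound is used in [18] for discontinuous maps. Our maps are uniformly bi-Lipschitz.

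### 1.3. Notation

We write $g_x$ for the Gaussian measure with mean $x$ and identity covariance. The standard normal density and distribution function on $\mathbb R$ are $g$ and $\Phi$. We set $\langle u\rangle=1+|u|$, $\eta(f)=\int f\,d\eta$ and $\mathcal E_\eta(f)=\eta(|\nabla f|^2)$, and we denote pushforward by $\#$.

A *test function* is a bounded, locally Lipschitz function. The Poincaré constant $C_{\rm PI}(\eta)$ is the least $C$ such that $\operatorname{Var}_\eta f\le C\,\mathcal E_\eta(f)$ for all test functions. Constants $c,C$ may change from line to line.

### 1.4. Outline of the article

Section 2 treats functional inequalities for forecasts. Section 3 gives the estimation rates, and Section 4 concludes. Complete proofs are in the Supplementary Materials.

## 2. Functional inequalities for forecast distributions

### 2.1. Problem setup

By (1.1), $\eta^t=\mu_t*g_0$, where $\mu_t=a\#\pi^{t-1}$. The only property of the sensors that we use is that
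$$
\mu_t(f)=\mathbb E\big[f(a(U_{t-1}))\mid\mathscr Y_{t-1}\big].
$$
Hence the mean of a *linear* functional of $\mu_t$ does not depend on the sensors. We therefore look for inequalities whose constants are controlled by linear functionals.

**Assumption 2.1.** There are $L\in(0,1)$ and $b\ge0$ with $|a(u)|\le L|u|+b$ for all $u$. Moreover, $\pi^0(e^{c|u|^2/2})<\infty$ for every $c<1-L^2$.

Set
$$
p_*=\frac{1-L^2}{L^2},\qquad \Psi(r)=1+\int_0^re^{z^2/2}\,dz .
$$
The integral is at most $e^{r^2/2}\min\{r,2/r\}$, so $\Psi(r)\le3e^{r^2/2}$.

### 2.2. Statement of main results and overview of proofs

**Proposition 2.2.** *Let $\mu$ be a probability measure on $\mathbb R^n$ and let $\eta=\mu*g_0$. Then*
$$
C_{\rm PI}(\eta)\le7\int\Psi(|x|)\,d\mu(x). \tag{2.1}
$$
*For $\omega\in(0,1)$ and $Z\ge1$, put $k=\frac{1-\omega}{1+\omega}$ and $M=\int\min\{e^{k|x|^2/2},Z\}\,d\mu(x)$. Then every test function satisfies*
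$$
\operatorname{Var}_\eta f\le19M^{1+\omega}\|f\|_\infty^{2\omega}\,\mathcal E_\eta(f)^{1-\omega}+\frac{4M}{Z}\|f\|_\infty^2. \tag{2.2}
$$

The proof compares two components $g_x$ and $g_{x'}$ on a hyperplane between them. We place the hyperplane within distance $|x'|$ of $x$ and within distance $|x|$ of $x'$. Because the two distances are exchanged, the resulting double integral factorizes. A partial exchange gives (2.2), which remains useful when $C_{\rm PI}(\eta)=\infty$.

**Theorem 2.3.** *Consider (1.1) with arbitrary sensors.*

1. *Almost surely, $C_{\rm PI}(\eta^t)\le7\,\mathbb E[\Psi(|a(U_{t-1})|)\mid\mathscr Y_{t-1}]$.*
2. *If $a$ is odd, $\pi^0$ is even and $Y_\tau=U_\tau U_\tau^\top$ for all $\tau$, then $C_{\rm PI}(\eta^t)\ge\frac13\Psi(|a(U_{t-1})|)$ for $t\ge2$.*
3. *Suppose Assumption 2.1 holds with $L<1/\sqrt2$. For $0<p<p_*$, the moment $\mathbb E\,C_{\rm PI}(\eta^t)^p$ is bounded uniformly over $t$ and over sensors. Almost surely,*
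$$
\limsup_{t\to\infty}\frac{\log C_{\rm PI}(\eta^t)}{\log t}\le\frac1{p_*}.
$$

For symmetric signals, parts 1 and 2 identify the worst sensor. Revealing everything except the sign maximizes the expected Poincaré constant up to a factor of $21$, in every dimension.

### 2.3. An example application

All our remaining lower bounds use the stationary scalar signal
$$
U_t=LU_{t-1}+V_t,\qquad U_0\sim N\big(0,(1-L^2)^{-1}\big). \tag{2.3}
$$

**Proposition 2.4.** *Consider (2.3) with $L\in(0,1)$.*

1. *Let $Y_t=\frac12U_t^2+\sigma W_t$, where $\sigma>0$ and the $W_t$ are independent standard normal variables. Then $\mathbb P(C_{\rm PI}(\eta^t)>x)\ge x^{-p_*-o(1)}$ as $x\to\infty$, uniformly in $t\ge2$. Almost surely, $\limsup_t\log C_{\rm PI}(\eta^t)/\log t\ge1/p_*$.*
2. *If $L>1/\sqrt2$ and $t\ge2$, there is a one-bit sensor, used only at time $t-1$, for which $C_{\rm PI}(\eta^t)=\infty$ for both outcomes.*

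So a pathwise bound that is uniform in time already fails for stable linear dynamics with a noisy quadratic sensor. The estimation error has to be controlled on average over histories.

## 3. Error analysis for OTF

### 3.1. Problem setup

Let $\eta$ be a prior with a density and finite moments, and let $h$ be a sensor with values in a Borel subset $\mathcal Y$ of a Euclidean space. Put $\nu(dy,du)=h(dy\mid u)\eta(du)$. Let $T^\dagger(y,\cdot)$ be the Brenier map from $\eta$ to $\nu(\cdot\mid y)$, chosen jointly measurable; see [5].

The training data are $N$ independent triples $(y_i,u_i,v_i)\sim\nu\otimes\eta$. The estimator of [1] is
$$
\widehat\phi\in\operatorname*{arg\,min}_{\phi\in\mathcal F}\ \frac1N\sum_{i=1}^N\big[\phi(y_i,v_i)+\phi^*(y_i,u_i)\big], \tag{3.1}
$$
where $\phi^*$ is the convex conjugate in the state variable. We assume that a measurable minimizer exists. Define
$$
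\operatorname{err}(T;\eta,h)=\int|T-T^\dagger|^2\,d(\nu_{\mathcal Y}\otimes\eta),\qquad
\operatorname{bias}(\eta,h)=\inf_{\phi\in\mathcal F}\operatorname{err}(\nabla_u\phi;\eta,h).
$$

**Assumption 3.1.** There are a weight $\kappa:\mathcal Y\to[1,\infty)$ and constants $0<\alpha\le\beta$, $q,R,C_{\mathcal F}\ge1$ and $\gamma\in[0,2)$ such that:

1. For $\phi\in\mathcal F$, each $\phi(y,\cdot)$ is $\alpha$-strongly convex and $\beta$-smooth, and $|\nabla_u\phi(y,0)|\le\kappa(y)$.
2. In the norm $\|f\|_w=\sup_{y,u}|f(y,u)|/(\kappa(y)\langle u\rangle)^q$, the class $\mathcal F$ is bounded by $R$. Its covering numbers satisfy
$$
\log\mathcal N(\delta,\mathcal F,\|\cdot\|_w)\le C_{\mathcal F}\,\delta^{-\gamma}\log(1+\delta^{-1}),\qquad 0<\delta\le1.
$$
3. For each $j$ there is $C_j$ such that every sensor considered satisfies $\int\kappa(y)^j\,h(dy\mid u)\le C_j\langle u\rangle^{C_j}$.

Condition 3 accommodates classes that grow with $y$. When $\kappa$ is constant, it places no restriction on the sensors.

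### 3.2. Statement of main results and overview of proofs

**Theorem 3.2 (Upper bound).** *Suppose Assumptions 2.1 and 3.1 hold, and let $\widehat\phi_t$ be the estimator (3.1) for $(\eta^t,h_t)$. For every $0<\theta<\theta_*$ and all $t,N\ge1$,*
$$
\mathbb E\operatorname{err}(\nabla_u\widehat\phi_t;\eta^t,h_t)\le\frac{3\beta}{\alpha}\,\mathbb E\operatorname{bias}(\eta^t,h_t)+CN^{-\theta}.
$$
*The expectation is over the true observations and the training data. The constant depends only on $\theta,n,L,b,\pi^0$ and the constants in Assumption 3.1.*

**Theorem 3.3 (Lower bound).** *Consider (2.3). Fix $L\in(0,1)$, $\gamma\in[0,2)$, $t\ge2$ and $\theta>\theta_*$. For all large $N$ there are sensors $h_1,\dots,h_{t-1}$, a finite family $\{h^\xi\}$ of sensors for time $t$, and a class $\mathcal F$ such that:*

1. *Assumption 3.1 holds with $\kappa\equiv1$, $R=1$, $\alpha=\frac12$ and $\beta=q=C_{\mathcal F}=2$.*
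2. *$\operatorname{bias}(\eta^t,h^\xi)=0$ for every $\xi$ and every history.*
3. *Every estimator $\widehat T$ based on $\mathscr Y_{t-1}$ and the $N$ training triples satisfies*
$$
\max_\xi\ \mathbb E_\xi\operatorname{err}(\widehat T;\eta^t,h^\xi)\ge N^{-\theta}.
$$

The second exponent in (1.2) has a simple origin. With probability about $N^{-p_*/2}$, the state is so large that a sign ambiguity leaves two forecast modes near $\pm\sqrt{\log N}$. The density between them is about $N^{-1/2}$. A bi-Lipschitz map can then transfer mass of about $N^{-1/2}$ from one mode to the other, and $N$ samples cannot reliably detect the transfer. These histories contribute $N^{-p_*/2-1/2}=N^{-1/(2L^2)}$ to the risk.

The upper bound shows that nothing worse can happen. It combines (2.2) with the following oracle inequality.

**Proposition 3.4.** *Suppose Assumption 3.1 holds, and let $\gamma/2<\omega<1$ and $\epsilon>0$. Suppose that, for some $A\ge1$ and $B\ge0$, all test functions satisfy*
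$$
\operatorname{Var}_\eta f\le A\|f\|_\infty^{2\omega}\mathcal E_\eta(f)^{1-\omega}+B\|f\|_\infty^2. \tag{3.2}
$$
*Then*
$$
\mathbb E\operatorname{err}(\nabla_u\widehat\phi;\eta,h)\le\frac{3\beta}\alpha\operatorname{bias}(\eta,h)+CN^\epsilon\Big[\Big(\frac AN\Big)^{\frac1{1+\omega}}+\sqrt{\frac BN}\,\Big]+\frac CN\,\eta(\langle u\rangle^m),
$$
*where $C$ and $m$ depend only on $\omega,\epsilon$ and the constants in Assumption 3.1.*

The power $1/(1+\omega)$ cancels the power of $M$ in (2.2). The resulting bound is linear in $\mu_t$, so it can be averaged over any observation process.

**Remark 3.5.** It is asked in [1, §2.3] whether the Poincaré hypotheses are necessary. A Poincaré inequality for the prior alone implies (3.2) with $B=0$, for every $\omega$. The fast exponent therefore needs no such inequality for the posteriors or the observation law, at the price of $N^\epsilon$ in place of a logarithm. The hypothesis on the prior cannot simply be dropped. The proof of Theorem 3.3 exhibits priors for which two bi-Lipschitz candidate maps already force a risk of $N^{-1/2-o(1)}$.

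### 3.3. An example application

Let $a$ be the exact time-$\Delta$ flow of Lorenz 96, or of Lorenz 63 with the standard parameters and the origin moved to $(0,0,38)$. In both systems the quadratic terms conserve $|u|^2$, and $\frac{d}{dt}|u|\le-|u|+C$. Hence $|a(u)|\le e^{-\Delta}|u|+C$.

For $\pi^0$ as in Assumption 2.1, Theorem 3.2 gives every exponent below $\min\{2/(2+\gamma),e^{2\Delta}/2\}$. If $\Delta>\frac12\log2$, Theorem 2.3 also bounds the mean Poincaré constant of the forecast uniformly in time. These statements concern exact flows and do not cover the numerical integrators used in [1].

### 3.4. Towards algorithms

An algorithm trains on its own forecast, whose mean is no longer the law of the signal. We consider the idealized OTF of [1] with one extra step, the projection $\Pi$ onto the centered ball of radius $\log N$. Starting from $\widehat\pi^0=\pi^0$:

1. Set $\widehat\eta^t=(a\#\widehat\pi^{t-1})*g_0$.
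2. Compute $\widehat\phi_t$ from fresh training data for $(\widehat\eta^t,h_t)$, and put $\widehat T_t=\Pi\circ\nabla_u\widehat\phi_t$.
3. Draw a fresh $\widehat Y_t\sim\int h_t(\cdot\mid u)\,\widehat\eta^t(du)$, and set $\widehat\pi^t=\widehat T_t(\widehat Y_t,\cdot)\#\widehat\eta^t$.

**Theorem 3.6.** *Suppose Assumptions 2.1 and 3.1 hold and $0<\theta<\theta_*$. Let $e_t=\mathbb E\operatorname{err}(\widehat T_t;\widehat\eta^t,h_t)$. There are $C$ and $N_0$, with the same dependencies as in Theorem 3.2, such that for $N\ge N_0$ and all $t$,*
$$
e_t\le\frac{12\beta}\alpha\max_{\tau\le t}\mathbb E\operatorname{bias}(\widehat\eta^\tau,h_\tau)+CN^{-\theta}.
$$

No filter stability is assumed here. Under the stability and divergence assumptions of [1, §3], the error decomposition given there bounds the approximate mean filtering error by $C\max_{\tau\le t}\sqrt{e_\tau}$.

## 4. Conclusion

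For dissipative signals with Gaussian noise, the worst-case exponent for learning the Bayesian update depends only on $L$ and $\gamma$, and it is given by (1.2).

We have not identified the subpolynomial factors or estimated the approximation bias. The lower bound uses sensors that depend on $N$ and on time, and it imposes smoothness only on the update being estimated. Whether smoothness of all earlier updates improves the exponent is left open. Finally, Theorem 3.2 uses true observations, whereas Theorem 3.6 uses self-generated ones.

# Supplementary Materials

## A. Proofs for Section 2

### A.1. Preliminary estimates

For a test function $f$, write $\mathcal E_x=\mathcal E_{g_x}(f)$.

**Lemma A.1.** *If $r,s\ge0$ and $r+s\ge|x-x'|$, then*
$$
\big(g_x(f)-g_{x'}(f)\big)^2\le6\big(\Psi(r)\mathcal E_x+\Psi(s)\mathcal E_{x'}\big).
$$

*Proof.* We may assume that both energies are finite. First let $n=1$ and $x=0$. Integration by parts gives
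$$
g_0(f)-f(z)=\int_z^\infty f'(1-\Phi)-\int_{-\infty}^zf'\,\Phi .
$$
By Cauchy–Schwarz, $(g_0(f)-f(z))^2\le K(z)\mathcal E_0$, where
$$
K(z)=\int_z^\infty\frac{(1-\Phi)^2}{g}+\int_{-\infty}^z\frac{\Phi^2}{g}.
$$
The function $K$ is even, and $K'=(2\Phi-1)/g\le\sqrt{2\pi}\,e^{z^2/2}$. The bound $1-\Phi(z)\le\frac12e^{-z^2/2}$ for $z\ge0$ gives $K(0)\le\pi/2$. Hence $K(z)\le\sqrt{2\pi}\,\Psi(|z|)$.

Choose $z$ between $x$ and $x'$ with $|z-x|\le r$ and $|z-x'|\le s$. Compare both means with $f(z)$ and use $2\sqrt{2\pi}<6$. For $n>1$, apply this bound on each line parallel to $x-x'$. The two Gaussians have the same marginal in the orthogonal directions, so Jensen's inequality completes the proof. ∎

**Lemma A.2.** *Suppose Assumption 2.1 holds. Let $S_0\sim\pi^0$ and $S_t=X_t+V_t$, where $|X_t|\le L|S_{t-1}|+b$ and $V_t\sim g_0$ is independent of $X_t$. For $0<k<p_*$,*
$$
\sup_t\mathbb E\,e^{k|X_t|^2/2}\le C(k,n,L,b,\pi^0).
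$$

*Proof.* Put $c=k/(1+k)$. The condition $k<p_*$ gives both $c<1-L^2$ and $kL^2<c$. A Gaussian integral then yields
$$
\mathbb E\,e^{c|S_t|^2/2}=(1+k)^{n/2}\,\mathbb E\,e^{k|X_t|^2/2}\le\tfrac12\mathbb E\,e^{c|S_{t-1}|^2/2}+C.
$$
Iterating this inequality proves the lemma. ∎

### A.2. Proof of Proposition 2.2

Write $\mathcal E=\mathcal E_\eta(f)=\int\mathcal E_x\,d\mu(x)$. We have
$$
\operatorname{Var}_\eta f=\int\operatorname{Var}_{g_x}f\,d\mu(x)+\frac12\iint\big(g_x(f)-g_{x'}(f)\big)^2d\mu(x)\,d\mu(x'). \tag{A.1}
$$
The first term is at most $\mathcal E$ by the Gaussian Poincaré inequality. Lemma A.1 with $r=|x'|$ and $s=|x|$ bounds the second term by $6\mathcal E\int\Psi(|x|)\,d\mu$. Since $\Psi\ge1$, this proves (2.1).

For (2.2), we may assume $\|f\|_\infty=1$. The first term of (A.1) is at most $\min\{1,\mathcal E\}\le\mathcal E^{1-\omega}$. Let $H=\{x:e^{k|x|^2/2}\le Z\}$. Pairs outside $H\times H$ contribute at most $4\mu(H^c)\le4M/Z$ to the second term.

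For the remaining pairs, choose
$$
r^2=\frac{|x'|^2+\omega|x|^2}{1+\omega},\qquad s^2=\frac{|x|^2+\omega|x'|^2}{1+\omega}.
$$
Concavity of the square root gives $r+s\ge|x|+|x'|$. Lemma A.1 and the trivial bound $4$ now give
$$
\big(g_x(f)-g_{x'}(f)\big)^2\le18\Big[\big(e^{r^2/2}\mathcal E_x\big)^{1-\omega}+\big(e^{s^2/2}\mathcal E_{x'}\big)^{1-\omega}\Big].
$$
The first term in brackets equals
$$
e^{k|x'|^2/2}\,\big(e^{k|x|^2/2}\big)^{\omega}\,\mathcal E_x^{1-\omega}.
$$
By Hölder's inequality, its integral over $H\times H$ is at most $M^{1+\omega}\mathcal E^{1-\omega}$. The other term is symmetric. Adding the contributions and using $M\ge1$ gives (2.2). ∎

### A.3. Proof of Theorem 2.3

Part 1 is (2.1) applied to $\mu_t$.

In part 2, negating the whole signal preserves its law and all observations. Hence $\pi^{t-1}=\frac12(\delta_{U_{t-1}}+\delta_{-U_{t-1}})$. Put $r=|a(U_{t-1})|$. The marginal of $\eta^t$ along $a(U_{t-1})$ has density at most $g(r-|z|)$ and gives mass at least $\frac12$ to $\{|z|\ge r\}$.

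Take the odd function with $f'(z)=e^{(r-|z|)^2/2}\mathbf 1_{\{|z|\le r\}}$. Its variance is at least $\frac12(\Psi(r)-1)^2$, and its energy is at most $2(\Psi(r)-1)/\sqrt{2\pi}$. Truncated linear functions show that $C_{\rm PI}(\eta^t)\ge1$. Therefore
$$
C_{\rm PI}(\eta^t)\ge\max\Big\{1,\ \tfrac{\sqrt{2\pi}}4(\Psi(r)-1)\Big\}\ge\tfrac13\Psi(r).
$$

In part 3 we have $p_*>1$, so it suffices to treat $1\le p<p_*$. Part 1, Jensen's inequality and Lemma A.2 give
$$
\mathbb E\,C_{\rm PI}(\eta^t)^p\le21^p\,\mathbb E\,e^{p|a(U_{t-1})|^2/2}\le C.
$$
For $\epsilon>0$, the events $\{C_{\rm PI}(\eta^t)>t^{(1+\epsilon)/p}\}$ thus have summable probabilities. The Borel–Cantelli lemma gives the last claim. ∎

### A.4. Proof of Proposition 2.4

*Part 1.* The forecast is even. Let $m_t=\eta^t([-1,1])$. Testing with the identity clipped to $[-1,1]$ gives $C_{\rm PI}(\eta^t)\ge m_t^{-1}-1$.

Let $E_t(r)=\{Y_{t-1}\ge r^2/2\}$. As $r\to\infty$,
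$$
\mathbb P(E_t(r))\ge\tfrac12\mathbb P(|U_{t-1}|\ge r)=e^{-(1-L^2+o(1))r^2/2}.
$$
On $E_t(r)$, either $|U_{t-1}|\ge r-\sqrt r$ or $\sigma W_{t-1}\ge r^{3/2}/2$. In the first case, $|U_t|\le1$ requires $|V_t|\ge L(r-\sqrt r)-1$. Consequently
$$
\mathbb E[m_t\mathbf 1_{E_t(r)}]=\mathbb P\big(|U_t|\le1,\ E_t(r)\big)\le e^{-(1+o(1))r^2/2}.
$$
For $0<\epsilon<L^2$, Markov's inequality gives
$$
\mathbb P\big(E_t(r),\ m_t>e^{-(L^2-\epsilon)r^2/2}\big)\le e^{-(1-L^2+\epsilon+o(1))r^2/2}. \tag{A.2}
$$
This is $o(\mathbb P(E_t(r)))$. Since $\epsilon$ is arbitrary, the tail bound follows.

Now take $r_t^2=2\log t/(1-L^2+\epsilon/2)$. The probabilities (A.2) are then summable in $t$. Given the signal and observations up to time $t-1-\ell$, the variable $U_{t-1}$ is Gaussian with variance $(1-L^{2\ell})/(1-L^2)$. Its probability of lying outside $(-r_t,r_t)$ is smallest when its mean is zero.

For a large fixed $\ell$, the conditional probability of $E_t(r_t)$ is therefore at least $1/t$ for all large $t$. By the conditional Borel–Cantelli lemma along multiples of $\ell$, the events $E_t(r_t)$ occur infinitely often. The limit superior is thus at least $(L^2-\epsilon)/(1-L^2+\epsilon/2)$. Let $\epsilon\to0$.

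*Part 2.* Let $x_0=0$ and $x_j=2^{j^2}$ for $j\ge1$. The sensor reports the parity of the index $j$ for which $x_j\le|U_{t-1}|<x_{j+1}$. Let $j\to\infty$ with the reported parity, and put $z=Lx_j$. Then
$$
q_j:=\pi^{t-1}([x_j,\infty))=e^{-(p_*+o(1))z^2/2}.
$$
Since $p_*<1$, we can fix $c\in(\sqrt{p_*},1)$. The posterior gives no mass to $[x_{j-1},x_j)$. Hence the forecast density on $[cz,cz+1]$ is at most
$$
g(cz-Lx_{j-1})+q_j\,g((1-c)z-1)=o(q_j).
$$
The forecast has mass at least $q_j/2$ to the right of this interval and at least $1/2$ to its left. A ramp from $0$ to $1$ across the interval has variance at least $q_j/4$ and energy $o(q_j)$. ∎

## B. Proofs for Section 3

### B.1. Proof of Proposition 3.4

*Step 1: rewriting the loss.* Let $P=\nu_{\mathcal Y}\otimes\eta\otimes\eta$ be the law of $(y,v,v')$, and put $u=T^\dagger(y,v')$. Then $(y,u,v)\sim\nu\otimes\eta$, so we may generate the data in this way. Let $P_N$ be the empirical measure. Define
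$$
\Delta_\phi=\phi(y,v')+\phi^*(y,u)-v'\cdot u,\qquad
\ell_\phi=\phi(y,v)-\phi(y,v')+\Delta_\phi .
$$
The estimator minimizes $P_N\ell_\phi$. Set $\mathcal R(\phi)=P\ell_\phi=P\Delta_\phi$.

The quantity $\Delta_\phi\ge0$ is the Bregman divergence of $\phi^*(y,\cdot)$ between $u$ and $\nabla_u\phi(y,v')$. Since $\phi^*(y,\cdot)$ is $\beta^{-1}$-strongly convex and $\alpha^{-1}$-smooth, we recover the stability estimate of [1, 11]:
$$
\frac1{2\beta}\operatorname{err}(\nabla_u\phi;\eta,h)\le\mathcal R(\phi)\le\frac1{2\alpha}\operatorname{err}(\nabla_u\phi;\eta,h). \tag{B.1}
$$

*Step 2: truncation.* Let $\phi,\phi'\in\mathcal F$ and $f=\phi-\phi'$, with $\|f\|_w\le\delta$. The maximizers defining $\phi^*(y,u)$ and $\phi'^*(y,u)$ have norm at most $(|u|+\kappa(y))/\alpha$. The difference of the conjugates is bounded by the larger value of $|f(y,\cdot)|$ at these two points. Therefore
$$
|f(y,v)|,\ |f(y,v')|,\ |\Delta_\phi-\Delta_{\phi'}|\le\delta G,\qquad
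G:=C\big(\kappa(y)\langle v\rangle\langle v'\rangle\langle u\rangle\big)^{2q}.
$$

Fix $\widetilde\phi\in\mathcal F$. Put $\Lambda=N^{\epsilon/2}$ and $\bar\ell_\phi=(\ell_\phi-\ell_{\widetilde\phi})\mathbf 1_{\{G\le\Lambda\}}$. Optimality of $\widehat\phi$ gives
$$
\mathcal R(\widehat\phi)-\mathcal R(\widetilde\phi)\le|(P_N-P)\bar\ell_{\widehat\phi}|+\mathrm{Rem},\qquad
\mathrm{Rem}=6R\,(P_N+P)(G\mathbf 1_{\{G>\Lambda\}}). \tag{B.2}
$$
Each of $u,v,v'$ has law $\eta$. For an integer $j\ge1+2/\epsilon$, Assumption 3.1(3) therefore yields an $m$ such that
$$
\mathbb E\,\mathrm{Rem}\le12R\,\Lambda^{1-j}PG^j\le CN^{-1}\eta(\langle u\rangle^m).
$$

*Step 3: increments.* Let $\mathcal F_\varrho=\{\phi\in\mathcal F:\mathcal R(\phi)\le\varrho\}$. Suppose that $\phi,\phi'\in\mathcal F_\varrho$ and $\|f\|_w\le\delta\le6R$. Let $\bar f$ be $f$ clipped to $[-\delta\Lambda,\delta\Lambda]$. On $\{G\le\Lambda\}$, it agrees with $f$ at $(y,v)$ and at $(y,v')$.

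Clipping does not increase the energy, so (B.1) gives $\int\mathcal E_\eta(\bar f(y,\cdot))\,d\nu_{\mathcal Y}\le8\beta\varrho$. Apply (3.2) for each $y$ and use Jensen's inequality:
$$
P\big(\bar f(y,v)-\bar f(y,v')\big)^2\le2A(\delta\Lambda)^{2\omega}(8\beta\varrho)^{1-\omega}+2B(\delta\Lambda)^2.
$$
Since $\Delta_\phi$ and $\Delta_{\phi'}$ are nonnegative, we also have
$$
P\big[(\Delta_\phi-\Delta_{\phi'})^2\mathbf 1_{\{G\le\Lambda\}}\big]
\le(\delta\Lambda)^{1+\omega}P(\Delta_\phi+\Delta_{\phi'})^{1-\omega}
\le(\delta\Lambda)^{1+\omega}(2\varrho)^{1-\omega}.
$$
Together with Step 2, these bounds give
$$
\|\bar\ell_\phi-\bar\ell_{\phi'}\|_{L^2(P)}\le C\Lambda\delta^\omega\big(\sqrt A\,\varrho^{\frac{1-\omega}2}+\sqrt B\big),\qquad
\|\bar\ell_\phi-\bar\ell_{\phi'}\|_\infty\le3\delta\Lambda. \tag{B.3}
$$

*Step 4: chaining.* Consider $K$ functions $\ell$ with $P\ell^2\le\varsigma^2$ and $|\ell|\le\mathsf b$. Bernstein's inequality and a union bound imply
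$$
\big\|\max_\ell|(P_N-P)\ell|\big\|_{L^2}\le C\Big(\varsigma\sqrt{\frac{\log 2K}{N}}+\frac{\mathsf b\log2K}N\Big). \tag{B.4}
$$

For $\varrho\ge\mathcal R(\widetilde\phi)$, let $\Sigma_\varrho=\sup_{\phi\in\mathcal F_\varrho}|(P_N-P)\bar\ell_\phi|$. Fix $\gamma'\in(\gamma,2\omega)$ and put $\delta_j=2R\,2^{-j}$. Choose $\delta_j$-nets inside $\mathcal F_\varrho$ with log-cardinality at most $C\delta_j^{-\gamma'}$, starting with $\{\widetilde\phi\}$ at level $0$. Stop at the first level $J$ with $\delta_J\le N^{-1/(1+\omega)}$.

Links between levels $j-1$ and $j$ have length at most $3\delta_j$. By (B.3) and (B.4),
$$
\|\Sigma_\varrho\|_{L^2}\le C\Lambda\Big[\frac{\sqrt A\,\varrho^{\frac{1-\omega}2}+\sqrt B}{\sqrt N}\sum_{j\le J}\delta_j^{\omega-\gamma'/2}+\frac1N\sum_{j\le J}\delta_j^{1-\gamma'}+\delta_J\Big].
$$
The first sum is bounded. Since $1-\gamma'>-\omega$, the second sum is at most $C\delta_J^{-\omega}$. The last two terms in brackets are therefore $O(N^{-1/(1+\omega)})$.

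Set $\varrho_0=\Lambda^2\big[(A/N)^{1/(1+\omega)}+\sqrt{B/N}\,\big]$ and $\varrho_1=\varrho_0+\mathcal R(\widetilde\phi)$. We have shown that
$$
\|\Sigma_\varrho\|_{L^2}\le C\varrho_0^{\frac{1+\omega}2}\varrho^{\frac{1-\omega}2}\qquad\text{for }\varrho\ge\varrho_1.
$$

*Step 5: localization.* Let $\Xi=\sup_{j\ge0}\Sigma_{2^j\varrho_1}/\sqrt{2^j\varrho_1}$. Then
$$
\|\Xi\|_{L^2}\le C\sqrt{\varrho_0}\sum_{j\ge0}2^{-j\omega/2}\le C\sqrt{\varrho_0}.
$$
In (B.2), use the least $j$ with $2^j\varrho_1\ge\mathcal R(\widehat\phi)$. This gives
$$
\mathcal R(\widehat\phi)-\mathcal R(\widetilde\phi)\le\Xi\sqrt{2\mathcal R(\widehat\phi)+\varrho_1}+\mathrm{Rem}
\le\Xi^2+\tfrac12\mathcal R(\widehat\phi)+\tfrac14\varrho_1+\mathrm{Rem}.
$$
Hence $\mathbb E\,\mathcal R(\widehat\phi)\le\frac52\mathcal R(\widetilde\phi)+C\varrho_0+2\,\mathbb E\,\mathrm{Rem}$. Apply (B.1) and take the infimum over $\widetilde\phi$. ∎

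### B.2. Proof of Theorem 3.2

Since $\frac12<\theta_*\le1$, we can choose $\omega\in(0,1)$ with $\theta<1/(1+\omega)<\theta_*$. Then
$$
\omega>\frac\gamma2,\qquad k=\frac{1-\omega}{1+\omega}<p_*.
$$
Choose $\epsilon>0$ with $\theta+2\epsilon\le\min\{1/(1+\omega),(1+\theta)/2\}$, and take $Z=N^\theta$.

For any prior $\eta=\mu*g_0$, inequality (2.2) gives (3.2) with $A=19M^{1+\omega}$ and $B=4M/Z$. Since $\sqrt M\le M$, Proposition 3.4 yields
$$
\begin{aligned}
\mathbb E\operatorname{err}(\nabla_u\widehat\phi;\eta,h)\le{}&\frac{3\beta}\alpha\operatorname{bias}(\eta,h)+\frac CN\,\eta(\langle u\rangle^m)\\
&+CN^{-\theta-\epsilon}\int\min\{e^{k|x|^2/2},N^\theta\}\,d\mu(x).
\end{aligned} \tag{B.5}
$$
Apply this conditionally on $\mathscr Y_{t-1}$ and average. The means of the two integrals are at most $\mathbb E\langle U_t\rangle^m$ and $\mathbb E\,e^{k|a(U_{t-1})|^2/2}$. Lemma A.2 bounds both uniformly in $t$. ∎

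### B.3. Proof of Theorem 3.3

We first construct a testing problem for a fixed prior. Let $\rho$ be a smooth, positive, even probability density on $\mathbb R$. For $Q\ge1$, put
$$
\psi(u)=\operatorname{sgn}(u)\mathbf 1_{\{|u|\le Q\}},\qquad \chi(z)=\mathbf 1_{\{|z|\le Q\}}\int_{|z|}^Q\rho .
$$
For $\lambda\in(0,1)$ and $\xi\in\{\pm1\}^J$, define a sensor with outputs $(j,s)\in\{1,\dots,J\}\times\{\pm1\}$ by
$$
h^\xi(j,s\mid u)=\frac{1+s\xi_j\lambda\psi(u)}{2J}.
$$
Under the prior $\rho$, the output is uniform and the posterior is $(1+s\xi_j\lambda\psi)\rho$. Let $T_\pm$ be the increasing maps from $\rho$ to $(1\pm\lambda\psi)\rho$. The conditional Brenier potential is $\phi_\xi((j,s),u)=\int_0^uT_{s\xi_j}$.

**Lemma B.1.** *Suppose that $|\rho'/\rho|\le D$ and $\chi\le\Gamma\rho$ on $[-Q,Q]$, where $D,\Gamma\ge1$. Suppose also that $\lambda\le1/(8D\Gamma)$ and $N\lambda^2\le J/16$. Then $\frac12\le T_\pm'\le2$ almost everywhere, and*
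$$
|T_\pm(u)-u|\le2\lambda\Gamma\,\mathbf 1_{\{|u|\le Q\}}.
$$
*Moreover, for $\xi$ uniform on $\{\pm1\}^J$, every estimator has average error at least $\frac{\lambda^2}{32}\int\chi^2/\rho$.*

*Proof.* Let $F$ be the distribution function of $\rho$. The perturbed distribution functions are $F\mp\lambda\chi$, so $z=T_\pm(u)$ satisfies
$$
F(z)-F(u)=\pm\lambda\chi(z).
$$
The maps preserve $[-Q,Q]$ and fix its complement pointwise, and $T_-\le\mathrm{id}\le T_+$.

If $|z-u|>1/(4D)$, then $|F(z)-F(u)|\ge e^{-1/4}\rho(z)/(4D)>\lambda\chi(z)$, a contradiction. So between $u$ and $z$ the density is within a factor $e^{1/4}$ of $\rho(z)$. It follows that
$$
e^{-1/4}\frac{\lambda\chi(z)}{\rho(z)}\le|z-u|\le e^{1/4}\frac{\lambda\chi(z)}{\rho(z)},\qquad
T_\pm'(u)=\frac{\rho(u)}{(1\pm\lambda\psi(z))\rho(z)}\in[\tfrac12,2].
$$
Changing variables by $T_+$ gives
$$
d^2:=\int|T_+-T_-|^2\rho\ge\int|z-T_+^{-1}(z)|^2(1+\lambda\psi(z))\rho(z)\,dz\ge\frac{\lambda^2}2\int\frac{\chi^2}\rho .
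$$

We conclude by Assouad's argument [20, Ch. 2]. If $\xi$ and $\xi'$ differ in one coordinate, the $\chi^2$-divergence between the laws of one training triple is at most $4\lambda^2/(J(1-\lambda))\le8\lambda^2/J$. The relative entropy of $N$ triples is thus at most $\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Any guess of $\xi_j$ is therefore wrong with average probability at least $\frac14$.

Guess $\xi_j$ by choosing the candidate map nearer to the estimator on the outputs $(j,\pm1)$. A wrong guess contributes at least $d^2/(4J)$ to the error. Summing over $j$ gives the lower bound $d^2/16$. ∎

We now prove the two lower bounds in (1.2). Let $\rho_\infty$ be the stationary density of (2.3).

*The exponent $2/(2+\gamma)$.* Take all earlier sensors to be uninformative, so that $\eta^t=\rho_\infty$. Lemma B.1 applies with
$$
Q=D=\Gamma=1,\qquad\lambda=\tfrac18N^{-1/(2+\gamma)},\qquad J=\lceil N^{\gamma/(2+\gamma)}\rceil .
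$$
It gives a risk of at least $cN^{-2/(2+\gamma)}$.

Let $\mathcal F=\{\phi_\xi\}$. Its members are within $2\lambda$ of $u^2/2$ in the uniform norm. Its entropy vanishes for $\delta\ge4\lambda$, and for $\delta<4\lambda$ it is at most $J\log2\le2\delta^{-\gamma}\log2$. Properties 1 and 2 follow.

*The exponent $1/(2L^2)$.* Take $J=1$ and $\lambda=\frac14N^{-1/2}$. For large $N$, define $Q$ and $r$ by
$$
\lambda=\frac{g(Q)}{16Q},\qquad Lr=Q-1.
$$
Then $Q^2=(1+o(1))\log N$. The sensors before time $t-1$ are uninformative. If $r\le|U_{t-1}|\le r+1$, the sensor at time $t-1$ reports a fair random bit. Otherwise it reports $0$. Thus
$$
\mathbb P(Y_{t-1}=1)=e^{-(1-L^2+o(1))r^2/2}=N^{-p_*/2+o(1)}. \tag{B.6}
$$

Let $\rho_0$ and $\rho_1$ be the two possible forecasts. Both are even. We check that Lemma B.1 applies to each with $D=2Q$ and $\Gamma=1/g(Q)$.

The likelihood of the outcome $0$ lies in $[\frac12,1]$, so $\frac12\rho_\infty\le\rho_0\le2\rho_\infty$. The Gaussian tail bound then gives $\chi/\rho_0\le C\le\Gamma$. The density $\rho_1$ has half of its mixture centers in $[Q-1,Q]$ and half in $[-Q,-Q+1]$. Hence $\rho_1\ge\frac12g(Q)$ on $[-Q,Q]$, which gives $\chi\le\frac12\le\Gamma\rho_1$.

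For the derivative we use a bound of Jiang and Zhang [12]. If $\rho$ is the density of $X+V$, with $V$ standard normal and independent of $X$, then $\rho'(z)/\rho(z)=-\mathbb E[V\mid X+V=z]$. Jensen's inequality gives
$$
e^{(\rho'(z)/\rho(z))^2/2}\le\mathbb E\big[e^{V^2/2}\mid X+V=z\big]=\frac1{\sqrt{2\pi}\,\rho(z)}.
$$
For both forecasts, this yields $(\rho'/\rho)^2\le Q^2+C\le D^2$ on $[-Q,Q]$.

Let $\mathcal F$ consist of the four potentials corresponding to the two histories and the two values of $\xi$. They are within $2\lambda\Gamma Q=\frac18$ of $u^2/2$, so properties 1 and 2 hold.

For the forecast $\rho_1$ and $|z|\le1$, we have $\rho_1(z)\le g(Q-2)$ and $\chi(z)\ge\frac12(\Phi(0)-\Phi(-1))\ge\frac18$. By Lemma B.1, the average error given $Y_{t-1}=1$ is at least
$$
\frac{c\lambda^2}{g(Q-2)}=N^{-1/2+o(1)}.
$$
Multiplying by (B.6) gives $N^{-1/(2L^2)+o(1)}$. The construction with the smaller exponent proves the theorem. ∎

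### B.4. Proof of Theorem 3.6

Choose $\omega,k,\epsilon$ as in Section B.2. Let $\bar\eta^t=\mathbb E\widehat\eta^t$ and $\bar\pi^t=\mathbb E\widehat\pi^t$. Put $\bar e_t=\max_{\tau\le t}e_\tau$ and $\bar e_0=0$. The projection ensures that these numbers are finite.

*Step 1: a coupling.* Let $T_t^\dagger$ be the exact map for $(\widehat\eta^t,h_t)$, and draw a fresh $v\sim\widehat\eta^t$. Posteriors average to their prior, so
$$
\big(T_t^\dagger(\widehat Y_t,v),\ \widehat T_t(\widehat Y_t,v)\big)
$$
is a coupling of $\bar\eta^t$ and $\bar\pi^t$. Its mean squared displacement is $e_t$.

*Step 2: the tails.* We construct $(S_t,\zeta_t)$ with $S_t+\zeta_t\sim\bar\pi^t$, starting from $S_0\sim\pi^0$ and $\zeta_0=0$. Let $X_t$ be the projection of $a(S_{t-1}+\zeta_{t-1})$ onto the centered ball of radius $L|S_{t-1}|+b$. Then
$$
a(S_{t-1}+\zeta_{t-1})=X_t+\zeta_t',\qquad|\zeta_t'|\le L|\zeta_{t-1}|.
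$$
Put $S_t=X_t+V_t$ with fresh Gaussian noise, so that $S_t+\zeta_t'\sim\bar\eta^t$. Gluing on the coupling from Step 1 produces $\zeta_t$ with $S_t+\zeta_t\sim\bar\pi^t$ and $\mathbb E|\zeta_t-\zeta_t'|^2=e_t$. By induction, $\|\zeta_t\|_{L^2}\le\sqrt{\bar e_t}/(1-L)$.

Apply Lemma A.2 to $X_t$ with an exponent strictly between $k$ and $p_*$. Splitting according to whether $|\zeta_t'|\le1$, we obtain
$$
\begin{aligned}
\mathbb E\int\min\{e^{k|x|^2/2},N^\theta\}\,d(a\#\widehat\pi^{t-1})
&\le\mathbb E\,e^{k(|X_t|+1)^2/2}+N^\theta\,\mathbb P(|\zeta_t'|>1)\\
&\le C\big(1+N^\theta\bar e_{t-1}\big).
\end{aligned} \tag{B.7}
$$

*Step 3: closing the recursion.* For $t\ge2$, the centers of the mixture $\widehat\eta^t$ have norm at most $L\log N+b$. For $t=1$, the forecast is a fixed measure with sub-Gaussian tails. Since $L<1$, for large $N$ and all $t$ we have
$$
\widehat\eta^t(\langle u\rangle^m)\le C(\log N)^m,\qquad\int|u-\Pi u|^2\,d\widehat\eta^t\le\frac CN.
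$$
The projection is $1$-Lipschitz, so
$$
e_t\le2\,\mathbb E\operatorname{err}(\nabla_u\widehat\phi_t;\widehat\eta^t,h_t)+\frac CN.
$$
Apply (B.5) conditionally on the past and use (B.7). Since $\theta<1$, this gives
$$
e_t\le\frac{6\beta}\alpha\,\mathbb E\operatorname{bias}(\widehat\eta^t,h_t)+CN^{-\theta}+CN^{-\epsilon}\,\bar e_{t-1}.
$$
Choose $N_0$ so that $CN_0^{-\epsilon}\le\frac12$. Taking the maximum over times up to $t$ and absorbing the last term completes the proof. ∎
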